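\documentclass{amsart}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{property}[thm]{Property}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\bG}{\overline{G}}
\newcommand{\bF}{\overline{F}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[LOSSES WITH MANY SERVERS AND FEW WAITING PLACES]{LOSSES IN $M/GI/m/n$ QUEUES WITH MANY SERVERS AND FEW WAITING PLACES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $M/GI/m/n$ queueing system whose arrival rate equals its total service capacity is considered as the number $m$ of servers grows. Write the expected number of losses in a busy period as $c_{m,n}m^m/m!$, so that $c_{m,0}=1$. For constant service times it is proved that $c_{m,n}\to2$ whenever $1\le n=o(\sqrt m)$: a single waiting place asymptotically doubles the losses per busy period. For smooth, exponentially bounded service time densities, including all phase-type densities, $c_{m,n}\to1$ if $n\le m^\gamma$, $\gamma<1/4$. If such a density also vanishes together with its derivative at the origin and is nonincreasing near the right end of its support, an explicit asymptotic formula for $c_{m,n}$ is obtained, uniformly in $n\le m^\gamma$, $\gamma<1/2$. When moreover the support is bounded and the tail vanishes at its end like a power $\alpha$, the formula describes a transition from $1$ to $2$ at $n$ of order $m^{\alpha/(2\alpha+2)}$.
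\end{abstract}
\maketitle

\section{Introduction}
\noindent The number of customers lost in a busy period is one of the few characteristics of a finite queue whose mean can be free of both the buffer size and the service time distribution. Consider the first-come first-served $M/GI/m/n$ queueing system with $m$ servers, $n$ waiting places, arrival rate $\lambda$ and service time distribution $G$ with mean $1/\mu$. A busy period lasts from an arrival to the empty system until the system is empty again, and $L_{m,n}$ is the number of losses in it. We always assume that $\lambda=m\mu$, and we choose the time unit so that $\mu=1$.

For one server, $\E L_{1,n}=1$ for all $n$ and $G$ (Abramov \cite{A97}, Righter \cite{R}, Wolff \cite{W}). For exponential service times, $\E L_{m,n}=m^m/m!$ for all $n$ (Pek\"oz, Righter and Xia \cite{PRX}). The Erlang--Sevastyanov formula \cite{Sev} gives the same value for $n=0$ and every $G$. It is therefore natural to write
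\[
\E L_{m,n}=c_{m,n}\frac{m^m}{m!}.
\]
This factor was introduced by Abramov \cite{A05}. That paper asserts that the factor is the same for all $n\ge1$, and that it is at least $1$ for NBU (new better than used) and at most $1$ for NWU (new worse than used) service times. It does not evaluate the factor for any nonexponential distribution. We ask the following question. \textit{When there are many servers, can a few waiting places move $c_{m,n}$ away from $1$, and if so, to what value?}

The existing theory suggests that they cannot. By the comparison theorems of Sonderman \cite{Son}, the loss probability is asymptotic to Erlang's as long as $n=o(\sqrt m)$. The diffusion limits in the regime of Halfin and Whitt \cite{HW} feel a waiting room only when its size is of order $\sqrt m$ (see \cite{PTW}, \cite{Wh}). However, $\E L_{m,n}$ is the loss probability divided by the probability of an empty system, and the latter is exponentially small. So $c_{m,n}$ depends on the constant in front of a large deviation probability, which these results do not determine. The lower tail estimates of Goldberg \cite{Gol} do not determine it either, since they concern the diffusion scale and an unlimited waiting room. We know of no earlier evaluation of this constant for nonexponential service times and a finite $n\ge1$.

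The answer turns out to be governed by the far right tail of $G$. Our first result is that for constant service times
\begin{equation}\label{r0}
c_{m,n}\to2\qquad\text{as }m\to\infty,\quad 1\le n=o(\sqrt m).
\end{equation}
To describe the others, put $\bG=1-G$ and $b=\sup\{x:G(x)<1\}\le\infty$, and introduce two conditions.
\begin{itemize}
\item[(A)] $G$ has a density $g\in C^1[0,\infty)$, the derivative $g'$ is absolutely continuous, and $g(x)+|g''(x)|\le Ce^{-\theta x}$ almost everywhere, for some $C,\theta>0$.
\item[(B)] $g(0)=g'(0)=0$, and $g$ is nonincreasing on $(x_0,b)$ for some $x_0<b$.
\end{itemize}
Every phase-type density satisfies (A). We prove that under (A)
\begin{equation}\label{r1}
c_{m,n}\to1\qquad\text{uniformly in }0\le n\le m^\gamma,\text{ for each }\gamma<\tfrac14 .
\end{equation}
The main result shows how the value $1$ turns into the value $2$. Let
\[
z(s)=\sqrt m\int_s^\infty\bG(x)\,dx,\qquad
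\psi(y)=\exp\Big\{-y+\int_0^y\frac{1-e^{-u}}{u}\,du\Big\}.
\]
The function $\psi$ decreases from $\psi(0)=1$ to $\psi(\infty)=0$. Let $t_m$ be the inverse of the function $z$ on $[0,b)$, with $t_m(\zeta)=0$ for $\zeta>\sqrt m$, and let $Z$ be a standard normal random variable. Under (A) and (B), for each $\gamma<1/2$ and uniformly in $0\le n\le m^\gamma$,
\begin{equation}\label{r2}
c_{m,n}=\frac{2}{1+\E\,\psi\big(n\bG(t_m(|Z|))\big)}+o(1).
\end{equation}
In all three cases the mean busy period is asymptotic to $c_{m,n}e^m/(2m)$, by \eqref{cp} below. Hence the same factor describes the effect of the waiting room on the busy period.

For example, the density $\frac{15}{16}x^2(2-x)^2$ on $[0,2]$ is log-concave and so NBU. Formula \eqref{r2} gives for it $c_{m,1}\to1$ and $c_{m,\lfloor m^{2/5}\rfloor}\to2$, with the transition at $n$ of order $m^{3/8}$. In particular, the independence of $n$ asserted in \cite[Theorems 4.1 and 4.2]{A05} fails for this distribution for all large $m$. No result of \cite{A05} is used below.

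The informal reason for \eqref{r2} is this. Read backwards from an instant when it is empty, the system fills up like an Erlang loss system. With probability about $1/2$ its Gaussian fluctuation $Z$ is positive, and then all servers become busy near time $t_m(Z)$, while the mean occupancy is still rising. In the original direction of time, customers who wait at this stage have less time left to complete their service. This discounts such paths by the factor $\psi$.

The proof rests on an exact likelihood ratio between the reversed $M/GI/m/n$ system and an Erlang system with $m+n$ servers. Reversibility of the Erlang system is classical \cite{Kel}, and so is the use of time reversal for rare events \cite{SW}. The work lies in controlling the likelihood ratio over an unbounded time interval. For this we also use path coupling \cite{BD}, a concentration inequality for Poisson processes \cite{Wu} and level crossings.

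Section \ref{sD} treats the $M/D/m/n$ system, for which a short direct argument is available. In Section \ref{sG} the factor $c_{m,n}$ is expressed through an initially empty Erlang system. The theorems on losses are derived from this in Section \ref{sT}. Section \ref{sO} lists the cases that remain open.

\section{The $M/D/m/n$ queueing system}\label{sD}
\noindent We begin with two facts valid for every $G$ with $G(0)=0$. Put $N=m+n$. Let $Q_{m,n}(t)$ be the stationary number of customers in the system, and $p_j=\PP\{Q_{m,n}(0)=j\}$. The system regenerates at the starts of busy periods, and the cycles have a finite mean. Busy periods start at rate $mp_0$ and losses occur at rate $mp_N$, so
\begin{equation}\label{ratio}
\E L_{m,n}=p_N/p_0 .
\end{equation}
The second fact is Sonderman's comparison \cite{Son}, whose proof we recall. Let $\mathcal E(k)=(m^k/k!)/\sum_{j\le k}m^j/j!$.

\begin{lem}\label{sond}
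We have $\mathcal E(N)\le p_N\le\mathcal E(m)$. Consequently, if $n=o(\sqrt m)$, then
\begin{equation}\label{cp}
c_{m,n}=(1+o(1))\,\frac{2e^{-m}}{p_0}.
\end{equation}
\end{lem}

\begin{proof}
Start empty, fix the arrival stream, and give the $k$th admitted customer the service time $S_k$. Let $D_k^{(j)}$ be the $j$th largest departure time of the first $k-1$ admitted customers, or $0$ if $j\ge k$. The $k$th admission time $a_k$ is the first arrival after $\max(a_{k-1},D_k^{(N)})$, and that customer leaves at $\max(a_k,D_k^{(m)})+S_k$. By induction, all these times are nonincreasing in the number of servers and in the total capacity. Comparing throughputs gives the inequalities. For $n=o(\sqrt m)$ both bounds are asymptotic to $2e^{-m}m^m/m!$ by the central limit theorem, and \eqref{cp} follows from \eqref{ratio}.
\end{proof}

In particular $p_N\le C/\sqrt m$ for all $n$.

\begin{thm}\label{tD}
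For constant service times and $n\ge1$,
\[
\E L_{m,n}=\frac{e^mp_N}{\PP\{Q_{m,n}(0)\le m\}},
\]
and \eqref{r0} holds.
\end{thm}

\begin{proof}
Following Crommelin \cite{Cr}, observe the system at times $0$ and $1$. A customer who waits at time $0$, or is admitted in $(0,1]$, is present at time $1$. If nobody waits at time $0$, then the next arrival is admitted, because $n\ge1$. Hence the system is empty at time $1$ if and only if $Q_{m,n}(0)\le m$ and nobody arrives in $(0,1]$. Thus $p_0=e^{-m}\PP\{Q_{m,n}(0)\le m\}$, which proves the identity. By \eqref{cp} it remains to show that $\PP\{Q_{m,n}(0)>m\}\to0$.

Fix $\eta\in(0,1)$. Let $A(I)$ be the number of arrivals in an interval $I$, and let $B$ be the number of losses in $(-1-\eta,-1]$. Then $\E B\le C\eta\sqrt m$. For $s\le\eta$, the departures in $(-s,0]$ correspond to the service starts in $(-1-s,-1]$, of which there are at least $A(-1-s,-1]-B-n$. Since $Q_{m,n}(-s)\le m+n$, the event $Q_{m,n}(0)>m$ implies
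\[
\max_{0\le s\le\eta}\big\{A(-1-s,-1]-A(-s,0]\big\}<2n+B .
\]
The left side divided by $\sqrt m$ converges in distribution to $\sqrt{2\eta}\,|Z|$, and $\PP\{B>\eta^{3/4}\sqrt m\}\le C\eta^{1/4}$. So $\limsup\PP\{Q_{m,n}(0)>m\}\le C\eta^{1/4}$, and $\eta$ is arbitrary.
\end{proof}

\section{$M/GI/m/n$ queueing systems in reversed time}\label{sG}
\noindent In this section $1\le n\le m^\gamma$, and two cases are treated together.

\smallskip
\textit{Case 1.} Condition (A) holds and $0<\gamma<\frac14$. Put $\chi=1$, $\kappa=\frac14-\gamma$, $\omega=m^{-3/4}$.

\textit{Case 2.} Conditions (A) and (B) hold and $0<\gamma<\frac12$. Put $\chi=0$, $\kappa=\frac14-\frac\gamma2$, $\omega=m^{-1/2-\kappa}$.

\smallskip
\noindent The number $\omega$ will serve as a bound for waiting times. In both cases put
\[
\delta=m^{-1/2-\kappa},\qquad\varepsilon=m^{-1-\kappa},\qquad\tau=\lceil m^{\kappa/4}\rceil,\qquad\Gamma=\log^2m .
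\]
We shall constantly use the relations
\[
m\omega\ge m^\kappa n,\qquad\omega\le\delta,\qquad\chi n\omega\le\delta,\qquad\delta^2=m^{-\kappa}\varepsilon .
\]
The number $m$ is taken large. Positive constants $C,c$ do not depend on $m$ or $n$, all limits are uniform in $n$, and $o_P(1)$ denotes convergence to zero in probability.

By the \textit{Erlang system} we mean the $M/GI/N/0$ system with arrival rate $m$ and service time density
\[
f(x)=(1-\varepsilon)g(x)+\varepsilon\theta e^{-\theta x},\qquad x\ge0 .
\]
The second term makes $f$ positive. Let $F$ be the distribution function and $r=f/\bF$ the hazard rate. Note that $\varepsilon e^{-\theta x}\le\bF(x)\le Ce^{-\theta x}$ and $\bF(1/2)\ge c$. The symbols $\PP^*$ and $\E^*$ refer to this system started empty, and $Q(s)$ is its number of customers.

\begin{lem}\label{main}
In Cases 1 and 2,
\[
\frac1{c_{m,n}}=\E^*e^{-\Pi}+o(1),\qquad\text{where}\quad\Pi=\int_0^\infty(Q(s)-m)^+g(s)\,ds .
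\]
\end{lem}

The proof occupies the rest of the section and is divided into six properties. We first fix notation and collect some standard tools.

Let $X_s$ be the set of ages of the customers in the Erlang system at time $s$. It is a Markov process. By the theorems of Sevastyanov \cite{Sev} and Tak\'acs \cite{Tak}, the set of ages and the set of remaining service times have the same stationary law $\pi^*$, with density
\begin{equation}\label{pistar}
p_0^*\prod_{i=1}^jm\bF(x_i),\qquad x_1<\dots<x_j,\quad0\le j\le N .
\end{equation}
The offered load is $m+o(1)$. Hence $p_0^*\sim2e^{-m}$, and the states with more than $m$ customers have $\pi^*$-probability $o(1)$.

The input is a Poisson process of pairs $(a,x)$, an arrival time and a service time, with intensity $m\,da\,dF(x)$. Let $\Phi$ be an integrable functional of the points with $a\le t$ which changes by at most $\beta(a,x)$ in absolute value when the point $(a,x)$ is added. The modified logarithmic Sobolev inequality of Wu \cite{Wu} gives, by Herbst's argument,
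\begin{equation}\label{conc}
\log\E^*e^{\Phi}\le\E^*\Phi+m\int_0^t\!\!\int_0^\infty(e^\beta-1-\beta)\,dF(x)\,da .
\end{equation}

The customers of the Erlang system form a subset of those of the infinite-server system with the same input. Let $Q^\infty(s)$ be the number of customers in the latter, so that $\E^*Q^\infty(s)=m-\sqrt m\,z(s)+o(1)$. Fix a nondegenerate compact interval $J\subset(0,\infty)$ in a neighbourhood of which $g\ge c$, and put $3c_1=\int_J\bG(x)dx$. Let $Q_J^\infty(s)$ count the customers of the infinite-server system whose age is outside $J$. On a time interval $I$ of length at most $1$, each of $Q^\infty$ and $Q^\infty_J$ is a Poisson variable plus a signed sum of at most four Poisson processes of rate at most $m$. By Doob's inequality,
\begin{equation}\label{doob}
\E^*\sup_I(Q^\infty-\E^*Q^\infty)^2+\E^*\sup_I(Q_J^\infty-\E^*Q_J^\infty)^2\le Cm .
\end{equation}
In particular, if $t$ is the right end of $I$, then
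\begin{equation}\label{early}
\PP^*\{\sup\nolimits_IQ^\infty>m\}\le C/z(t)^2 .
\end{equation}

Finally, in the filtration that records arrivals and departures as they occur, a customer of age $x$ leaves at rate $r(x)$. Hence for bounded predictable $\xi_s(x)\ge0$ the process
\begin{equation}\label{super}
\prod\xi_s(x)\cdot\exp\Big\{-\int_0^t\sum_{x\in X_s}r(x)(\xi_s(x)-1)\,ds\Big\}
\end{equation}
is a supermartingale \cite{Bre}. Here the product is over the departure times $s\le t$, and $x$ is the age of the departing customer.

\smallskip
Extend $g$ by zero to the negative half-line. For $x,w\ge0$ put
\[
\ell(x,w)=\frac{g(x-w)}{f(x)},\qquad\Delta(x,w)=g(x-w)-g(x).
\]
Thus $\ell(x,w)$ is the likelihood ratio of a sojourn time $x$ for a customer who waits for a time $w$.

\begin{property}\label{p1}
For all $x,w\ge0$,
\begin{gather}
\ell(x,w)\le(1-\varepsilon)^{-1}e^{Cw/\omega},\label{e1}\\
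|f-g|+(f-g)^2/f\le C\varepsilon e^{-\theta x},\qquad f^2\le Ce^{-\theta x}\bF,\qquad g^2\le Ce^{-\theta x}\bG.\label{e2}
\end{gather}
For $x\ge1/2$ we have $g'(x)^2\le Cg(x)e^{-\theta x}$. For $w\le\omega$ and all $x\ge0$,
\begin{equation}\label{e3}
|\Delta+wg'(x)|+\frac{\Delta^2}{f(x)}\le C\omega^2e^{-\theta x}+C\chi\big(w\one\{x\le\tfrac12\}+\one\{x<w\}\big).
\end{equation}
\end{property}

\begin{proof}
By (A) and Taylor's formula, $|g'(x)|\le Ce^{-\theta x}$ and
\[
0\le g(x)\pm yg'(x)+Cy^2e^{-\theta x},\qquad0\le y\le\tfrac12 .
\]
The plus sign is always allowed. The minus sign is allowed if $x\ge1/2$. It is also allowed if $\chi=0$, since the extended $g$ then has a Lipschitz derivative on the whole line. Take $y=c(g(x)e^{\theta x})^{1/2}$, or let $y\to0$ if $g(x)=0$. This gives Glaeser's inequality $\mp g'(x)\le C(g(x)e^{-\theta x})^{1/2}$ in the respective ranges. In particular $-f'\le C\varepsilon^{-1/2}f\le Cf/\omega$ everywhere. Together with $g\le f/(1-\varepsilon)$ this proves \eqref{e1}.

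The first bound in \eqref{e2} is immediate. The second follows by integrating $f(x+y)\ge(f(x)-Cye^{-\theta x})^+$ over $y\ge0$, and the third in the same way.

If $x\ge1/2$ or $\chi=0$, then $|\Delta+wg'|\le C\omega^2e^{-\theta x}$, and \eqref{e3} follows from Glaeser's inequality and $\omega^2\le\varepsilon$. Otherwise use $|\Delta|\le Cw+C\one\{x<w\}$ and the bound $|\Delta|/f\le C$, which follows from \eqref{e1}.
\end{proof}

\begin{property}\label{p2}
Let the Erlang system start either with arbitrary remaining service times not exceeding $\Gamma$, or with arbitrary ages. Uniformly in the initial state, the set of remaining service times and the set of ages at time $\tau$ have laws within $o(1)$ of $\pi^*$ in total variation.
\end{property}

\begin{proof}
Whatever the age, the remaining service time exceeds $\Gamma$ with probability at most $Ce^{-\theta\Gamma}/\varepsilon$, which is smaller than any power of $1/m$. The same is true of a new service time. It therefore suffices to prove that two copies with a common input, and with initial remaining times at most $\Gamma$, have the same remaining times at $\tau/2$ with probability $1-o(1)$. Indeed, from then on they admit the same customers, and one of them may be taken stationary.

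Regard an initial state as a vector of $N$ remaining times, with $0$ for a free server. Join the two vectors by $N$ steps, each of which changes one coordinate. For two neighbouring vectors, call the server where they differ special, and use it only when all the others are busy. This rule does not affect the set of remaining times. The other $N-1\ge m$ servers then form an autonomous loss system, identical in both copies, and the special server receives its overflow.

Consider a trial of length $\Gamma+l$, where $l$ is a constant, starting with all remaining times at most $\Gamma$. Measure time from the start of the trial. There is no overflow in $[\Gamma,\Gamma+l]$ if the infinite-server system fed by the new arrivals stays below $m$ there. That system is dominated by a stationary one. The stationary system stays below $m$ on an interval of a small fixed length $\eta$ with probability at least $\PP\{Z<-1\}-C\eta-o(1)\ge1/10$, by Doob's inequality. These events are decreasing in the input. By the Harris inequality \cite[Theorem 20.4]{LP}, the probability of no overflow in $[\Gamma,\Gamma+l]$ is at least $10^{-\lceil l/\eta\rceil}$.

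Given all overflow times, the service times of the overflowing customers are independent with law $F$. Since $\bF(1/2)\ge c$, the conditional mean number of services begun at the special server in a unit interval is at most $C$. So in each copy the conditional probability that a service begun there before $\Gamma$ lasts beyond $\Gamma+l$ is at most $Ce^{-\theta l}$. Choose $l$ so that this is at most $1/4$. Then with probability at least $c$ the special server is free in both copies at the end of the trial, and the copies coincide.

Repeating the trials, we bound the total failure probability by
$N(1-c)^{\lfloor\tau/(4\Gamma)\rfloor}+m\tau\bF(\Gamma)=o(1)$.
\end{proof}

Now let $W_t$ be the set of remaining sojourn times in the stationary $M/GI/m/n$ system, and let $\pi$ be its law. A customer who raises the number in the system to $m+k$, $k\ge1$, has a waiting time $w$ equal to the $k$th smallest remaining sojourn time found on arrival. Other admitted customers have $w=0$. The sojourn time has density $g(\cdot-w)$. So $W$ is a Markov process, and replacing $g(\cdot-w)$ by $f$ turns it into the Erlang system.

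\begin{property}\label{p3}
The total variation distance between $\pi$ and $\pi^*$ tends to zero.
\end{property}

\begin{proof}
We work with the stationary $M/GI/m/n$ system. Write $\sum_{\rm st}\phi$ and $\sum_{\rm ar}\phi$ for the sums of $\phi(s)$ over the service starts and over the arrivals at times $-s\le0$. In any interval, the numbers of starts and of admissions differ by at most $n$. So, for a nonnegative integrable $\phi$ of bounded variation,
\begin{equation}\label{starts}
\sum\nolimits_{\rm st}\phi\le\sum\nolimits_{\rm ar}\phi+C_\phi n .
\end{equation}
Starts have rate at most $m$, and each service time is independent of the history up to its start. We need three estimates.

First, let $\Lambda^\circ$ be the sum of $g/\bG$ over the elapsed service times at time $0$. Then $\Lambda^\circ-\sum_{\rm st}g$ is a sum of martingale differences with variance at most $m\int_0^b g^2/\bG\le Cm$. With \eqref{starts} this gives $\E(\Lambda^\circ-m)^+\le C\sqrt m$. Equating the rates of up- and down-crossings, we have $mp_j=\E[\Lambda^\circ;Q_{m,n}(0)=j+1]$ for $j<N$. Summing the differences $p_j-p_{j+1}$ yields
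\begin{equation}\label{pj}
p_j\le p_N+\E(\Lambda^\circ-m)^+/m\le C/\sqrt m .
\end{equation}

Second, let $Q_J$ count the customers in service at time $0$ whose elapsed service time is outside $J$, and take $\phi=\bG\one_{J^c}$. For $\eta>0$ we have $\E\exp\{\eta Q_J-(e^\eta-1)\sum_{\rm st}\phi\}\le1$. Since $\int\phi=1-3c_1$, relation \eqref{starts} gives $\sum_{\rm st}\phi\le(1-2c_1)m$ except with probability $e^{-cm}$. Taking $\eta$ small, we get $\PP\{Q_J>(1-c_1)m\}\le Ce^{-cm}$. Outside this event, if all servers are busy, at least $c_1m$ elapsed times lie in $J$. Given the elapsed times and the queue length, these services end within time $\omega$ independently, each with probability at least $c\omega$. If $n$ of them do so, a customer admitted at time $0$ waits at most $\omega$. Since $n=o(m\omega)$ and Poisson arrivals see time averages, the probability that some customer admitted in $[0,\tau]$ has $w>\omega$ is at most $Cm\tau e^{-cm\omega}=o(1)$.

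Third, all remaining service times at time $0$, including those of the waiting customers, are at most $\Gamma/2$, except with probability $m\int_{\Gamma/2}^\infty\bG+n\bG(\Gamma/2)=o(1)$. As $n\le m$, all elements of $W_0$ are then at most $\Gamma$.

Start the Erlang system from $W_0$. Compare the laws of the two processes on $[0,\tau]$, each stopped just before the first admission with $w>\omega$. An admission with $w\le\omega$ contributes to the relative entropy at most
\[
\int_0^\infty(\ell(x,w)-1)^2f(x)\,dx\le C(\varepsilon+\chi w),
\]
by \eqref{e2} and \eqref{e3}. By \eqref{pj}, the total relative entropy is at most
\[
Cm\tau\big(\varepsilon+\chi\omega n/\sqrt m\big)\le C\tau m^{-\kappa}=o(1).
\]
Pinsker's inequality and the second estimate show that the unstopped processes are also within $o(1)$ in total variation. At time $\tau$ one of them has law $\pi$. The law of the other is within $o(1)$ of $\pi^*$, by the third estimate and Property \ref{p2}.
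\end{proof}

Consequently there is a set $\mathcal G$ of states with at most $m$ customers such that $\pi^*(\mathcal G)\to1$ and, on $\mathcal G$, the law $\pi$ has a density $h$ with respect to $\pi^*$ satisfying $\sup_{\mathcal G}|h-1|\to0$. This says nothing yet about the exponentially unlikely empty state. We reach that state by reversing time.

Consider a path of the initially empty Erlang system. If $Q(s-)=m+k$ with $k\ge1$, let $w_s$ be the time elapsed since the $k$th most recent admission before $s$. Otherwise let $w_s=0$. The process $w_s$ is predictable. With the product as in \eqref{super}, put
\[
R_t=\prod\ell(x,w_s),\qquad\sigma=\min\{k\tau:\ k\ge1,\ X_{k\tau}\in\mathcal G\}.
\]

\begin{property}\label{p4}
We have $p_0=p_0^*\,\E^*[h(X_\sigma)R_\sigma;\ \sigma<\infty]$.
\end{property}

\begin{proof}
The regeneration cycles of $W$ have a finite mean and a density. So the sequence $W_{-k\tau}$, $k\ge1$, is ergodic, and it visits $\mathcal G$ almost surely. Split the event $\{Q_{m,n}(0)=0\}$ according to the least such $k$, and put $t=k\tau$.

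A path on $[-t,0]$ that starts in $\mathcal G$ and ends empty is specified by its initial state $\{x_1,\dots,x_j\}$ and by the sojourn intervals $(a_i,e_i)$, $a_1<a_2<\cdots$, of the admitted customers. Customer $i$ enters service at time
\[
a_i+w_i=\max(a_i,D_{i+j-m}),
\]
where $D_l$ is the $l$th departure time of the path and $D_l=-t$ for $l\le0$. Conversely, take any such collection of intervals with occupancy at most $N$, and define $w_i$ by this formula. The times $a_i+w_i$ are nondecreasing. So if $e_i>a_i+w_i$ for all $i$, then only earlier customers leave by time $a_i+w_i$, and the collection is a first-come first-served path. The change of variables from service times to departure times is triangular with Jacobian $1$. By \eqref{pistar}, the density of the path is therefore
\[
p_0^*\,h(x_1,\dots,x_j)\prod_{l=1}^jm\bF(x_l)\prod_img(e_i-a_i-w_i)\;e^{-mT},
\]
where $T$ is the time in $[-t,0]$ during which the system is not full.

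Reflect the time axis. We obtain a path of the Erlang system on $[0,t]$ that starts empty and has $X_s=W_{-s}$. Its density under $\PP^*$ is
\[
\prod_{l=1}^jm\bF(x_l)\prod_imf(e_i-a_i)\;e^{-mT}.
\]
The reflection exchanges admissions and departures, so $w_i$ becomes $w_s$ at $s=-a_i$. The ratio of the two densities is $p_0^*h(X_t)R_t$, and the minimality of $k$ means that $\sigma=t$. Summing over $k$ completes the proof.
\end{proof}

For a departure time $s$ of the Erlang system, call $(s-w_s,s)$ a \textit{waiting interval}. When the path is read backwards, these are the times spent in a first-in first-out line with content $(Q-m)^+$. Hence $Q>m$ on a waiting interval, such an interval contains at most $n$ departures, and no time is covered by more than $n$ of them. If $Q(t)\le m$, the waiting intervals ending by time $t$ cover almost every $s\le t$ exactly $(Q(s)-m)^+$ times.

Divide the time axis into slots of length $\omega/2$. Call a slot \textit{slow} if $Q>m$ throughout it and it contains at most $n$ departures. Let $K(t)$ be the number of slow slots in $[0,t]$. A waiting interval of length $w>\omega$ contains at least $w/(2\omega)$ slots, all of them slow. Summing over the departures up to time $t$, we get
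\begin{equation}\label{long}
\sum\frac{w_s}{\omega}\one\{w_s>\omega\}\le2nK(t).
\end{equation}

Let $A(t)$ and $B(t)$ be the numbers of arrivals and of losses in $[0,t]$. Put
\begin{gather*}
\Lambda_s=\sum_{x\in X_s}\frac{f(x)}{\bF(x)},\qquad Y_s=\sum_{x\in X_s}\frac{g'(x)}{\bF(x)},\qquad U_s=\sum_{x\in X_s}\frac{e^{-\theta x}}{\bF(x)},\\
\rho_s=\omega\,|Y_s-mg(s)+mg(0)|+\omega^2U_s+\chi m\omega\one\{Q(s)>m\}.
\end{gather*}
Call a family of random variables $V(t)$, $t=1,2,\dots$, \textit{negligible} if for each fixed $q\ge1$, all large $m$ and all $t$,
\[
\E^*e^{qV(t)}\le\exp\{C_q\,m^{-\kappa/2}t\}.
\]
By H\"older's inequality, a linear combination of negligible families with fixed positive coefficients is negligible. If $V\ge0$ is negligible, then $\E^*V(\tau)\to0$.

\begin{property}\label{p5}
The families $\varepsilon A(t)$, $\int_0^t\rho_s\,ds$ and $nK(t)$ are negligible. Moreover,
\begin{equation}\label{lam}
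\E^*(\Lambda_s-mG(s))^2\le Cm,\qquad s\ge0 .
\end{equation}
\end{property}

\begin{proof}
The claim for $\varepsilon A(t)$ is clear. Constants below may depend on $q$.

\textit{Step 1: one customer.} Let $S$ have law $F$, and let $\phi$ be either $f$ or $g'$. Put
\[
H=-\log\bF,\qquad u(x)=\int_0^x\frac{e^{-\theta y}}{\bF(y)}dy,\qquad v(x)=\int_0^x\frac{|\phi(y)|}{\bF(y)}dy .
\]
Then $\E u(S)+\E v(S)\le C$, $u(x)\le x/\varepsilon$ and $H(x)\le\theta x+\log(1/\varepsilon)$. Since $\phi^2\le Cfe^{-\theta x}$ for $x\ge1/2$, the Cauchy--Schwarz inequality gives $v\le C+C(Hu)^{1/2}$. Hence
\[
\delta^2u(x)\le m^{-\kappa}x,\qquad\delta v(x)\le Cm^{-\kappa/2}(x+\log m).
\]
Both quantities are bounded for $x\le\Gamma$. The event $S>\Gamma$ contributes less than any power of $1/m$ to their exponential moments. Therefore
\begin{equation}\label{onec}
\E e^{q\delta^2u(S)}\le1+C\delta^2,\qquad\E\big[e^{q\delta v(S)}-1-q\delta v(S)\big]\le C\delta^2\Gamma .
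\end{equation}
The integral $\int_0^tU_sds$ is at most the sum of $u(S)$ over all arrivals in $[0,t]$. So $\omega^2\int_0^tU_sds$ is negligible.

\textit{Step 2: losses.} Given the path of the system and the loss times, the service times of the lost customers are independent with law $F$. Divide $[0,t]$ into intervals $I$ of length $1/2$. The customers lost in $I$ whose service times exceed $1/2$ are all in the infinite-server system at the last loss time in $I$. So their number is at most $\sup_I(Q^\infty-m)^+$. The sum of these suprema has mean at most $C\sqrt m\,t$ by \eqref{doob}, and an added point $(a,x)$ changes it by at most $2x+2$. By \eqref{conc}, $\delta$ times this sum is negligible. By the conditional Jensen inequality and $\bF(1/2)\ge c$, the family $\delta B(t)$ is negligible. In the same way, the number of losses in any one $I$ has second moment at most $Cm$.

\textit{Step 3: the sums $\Lambda$ and $Y$.} Write $\sum_{x\in X_s}\phi(x)/\bF(x)=\Sigma_s-\Sigma'_s$. Here $\Sigma_s$ is the same sum for the infinite-server system, and $\Sigma_s'$ is its part due to the lost customers. The variable $\Sigma_s$ has mean $m\int_0^s\phi$ and variance
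\[
m\int_0^s\frac{\phi^2}{\bF}\le Cm+Cm\int_0^\infty H(x)e^{-\theta x}dx\le Cm\log m .
\]
An added point $(a,x)$ changes $\int_0^t|\Sigma_s-\E^*\Sigma_s|ds$ by at most $v(x)$. By \eqref{conc} and \eqref{onec}, $\delta$ times this integral is negligible. Next, $\int_0^t|\Sigma_s'|ds$ is at most the sum of $v(S)$ over the lost customers, so
\[
\E^*\exp\Big\{q\delta\int_0^t|\Sigma'_s|ds\Big\}\le\E^*(1+C\delta)^{B(t)} .
\]
By Step 2, both of the families
\begin{equation}\label{two}
\delta\int_0^t|Y_s-mg(s)+mg(0)|\,ds,\qquad\delta\int_0^t|\Lambda_s-mF(s)|\,ds
\end{equation}
are negligible.

For $\phi=f$, the variance of $\Sigma_s$ is at most $Cm$ by \eqref{e2}. Given the loss times $a_i\le s$, both the mean and the variance of $\Sigma_s'$ are at most $C\sum_ie^{-\theta(s-a_i)}$. The last assertion of Step 2 then gives $\E^*(\Sigma_s')^2\le Cm$. Since $m|F-G|\le1$, this proves \eqref{lam}.

\textit{Step 4: the time above level $m$.} Here $\chi=1$, so $n\omega\le\delta$. The process $d_s=N-Q(s)$ jumps up at rate $\Lambda_s$ and down at rate $m\one\{d_s>0\}$. The drift of $\min(d_s,j)$ is
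\[
(\Lambda_s-m)\one\{d_s<j\}+m\one\{d_s=0\}-m\one\{d_s=j\}.
\]
Summing over $0\le j<n$ and integrating gives
\[
m\int_0^t\one\{Q(s)>m\}ds\le nm\int_0^t\one\{d_s=0\}ds+n\int_0^t(\Lambda_s-m)^+ds+n^2+\mathcal M_t,
\]
where $\mathcal M$ is a martingale with jumps of size at most $n$. Multiply by $\omega$. Given the path, $B(t)$ is Poisson with mean $m\int_0^t\one\{d_s=0\}ds$, so the first term is negligible by Step 2 and Jensen's inequality. The second is negligible by \eqref{two}, and $n^2\omega\le m^{-\kappa}$. For the last term, the exponential supermartingale and the Cauchy--Schwarz inequality give
\[
\big(\E^*e^{q\omega\mathcal M_t}\big)^2\le\E^*\exp\Big\{C\delta^2\int_0^t(m+\Lambda_s)ds\Big\},
\]
and \eqref{two} applies again. Thus $\int_0^t\rho_sds$ is negligible.

\textit{Step 5: slow slots.} Call an interval $[k-1,k]$ bad if $Q_J^\infty>(1-c_1)m$ somewhere in it. For a finite collection $\mathcal K$ of unit intervals of this form, let $\Phi=\sum_{I\in\mathcal K}\sup_IQ_J^\infty$. By \eqref{doob}, $\E^*\Phi\le(1-2c_1)m|\mathcal K|$. An added point $(a,x)$ changes $\Phi$ by at most the number $\beta$ of intervals of $\mathcal K$ that meet $[a,a+x]$. We have $\beta\le x+2$ and $\int\beta\,da\le(x+1)|\mathcal K|$. So \eqref{conc} gives $\log\E^*e^{\eta(\Phi-\E^*\Phi)}\le C\eta^2m|\mathcal K|$ for $0<\eta\le\theta/2$. Hence all intervals of $\mathcal K$ are bad with probability at most $e^{-cm|\mathcal K|}$.

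A bad interval meets at most $C/\omega$ slots. Let $K_1(t)$ count the slow slots that meet bad intervals of $[0,t]$. Expanding a product over the $t$ unit intervals, we obtain
\[
\E^*e^{qnK_1(t)}\le\big(1+e^{Cn/\omega-cm}\big)^t .
\]
Throughout any other slow slot at least $c_1m$ ages lie in $J$, so $\Lambda_s\ge cm$ there. By \eqref{super} with $\xi=1/2$, the conditional probability, given the past, that a slot has $\Lambda_s\ge cm$ throughout and at most $n$ departures is at most $2^ne^{-cm\omega/4}$. Hence
\[
\E^*e^{qn(K(t)-K_1(t))}\le\big(1+e^{qn}2^ne^{-cm\omega/4}\big)^{2t/\omega}.
\]
Since $m\omega\ge m^\kappa n$, both parts of $nK(t)$ are negligible.
\end{proof}

Put $t_0=t_m(m^{\kappa/2})$. From \eqref{early} and the identity $\bG(t)^2=2\int_t^\infty g\bG$ we obtain
\begin{equation}\label{t0}
\PP^*\Big\{\sup_{s\le\min(t_0,\tau)}Q(s)>m\Big\}\le C\tau m^{-\kappa}=o(1),\qquad\bG(t_0)^2\le Cm^{(\kappa-1)/2}.
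\end{equation}

\begin{property}\label{p6}
The family $\log R_t$ is negligible, and $R_\tau=e^{-\Pi}+o_P(1)$.
\end{property}

\begin{proof}
Let $\bar w_s=w_s\one\{w_s\le\omega\}$. At most $n$ ages in $X_s$ are smaller than $\bar w_s$. Also $\bar w_s=0$ unless $Q(s-)>m$, and $g(0)\le C\chi$. So summing \eqref{e3} over $X_s$ with weights $1/\bF$ gives, for almost all $s$,
\begin{equation}\label{sums}
\Big|\sum_{x\in X_s}\frac{\Delta(x,\bar w_s)}{\bF(x)}+m\bar w_sg(s)\Big|+\sum_{x\in X_s}\frac{\Delta(x,\bar w_s)^2}{f(x)\bF(x)}\le C\rho_s .
\end{equation}

Put $\tilde\ell=1+(1-\varepsilon)\Delta/f$ and $\tilde R_t=\prod\tilde\ell(x,\bar w_s)$. We have $(1-\varepsilon)\ell\le\tilde\ell$ and $\tilde\ell(x,0)=1$, and $\tilde\ell\le C$ for $w\le\omega$. By \eqref{e1} and \eqref{long},
\[
\log R_t\le2\varepsilon A(t)+CnK(t)+\log\tilde R_t .
\]
Apply \eqref{super} with $\xi_s(x)=\tilde\ell(x,\bar w_s)^{2q}$, and use $\tilde\ell^{2q}-1\le2q(\tilde\ell-1)+C(\tilde\ell-1)^2$. By \eqref{sums}, the integrand in \eqref{super} is at most $C\rho_s$, since the term $-m\bar w_sg(s)$ is nonpositive. The Cauchy--Schwarz inequality gives $(\E^*\tilde R_t^q)^2\le\E^*\exp\{C\int_0^t\rho_sds\}$. The first assertion now follows from Property \ref{p5}.

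For the second, note that $K(\tau)=0$ with probability $1-o(1)$. In that event $w_s=\bar w_s$ at all departures up to $\tau$. Consider the sums of $\ell(x,\bar w_s)-1$ and of $(\ell(x,\bar w_s)-1)^2$ over these departures. By \eqref{sums} and \eqref{e2}, their compensators differ from $-\int_0^\tau m\bar w_sg(s)ds$ and from $0$, respectively, by at most $C\int_0^\tau(\rho_s+\varepsilon U_s)ds$. This error has mean $o(1)$, since $\E^*U_s\le m/\theta$. So the sum of squares and the martingale part of the first sum are both $o_P(1)$, and
\[
\log R_\tau=-\int_0^\tau m\bar w_sg(s)\,ds+o_P(1).
\]

We transform the integral in three steps. First, $m$ may be replaced by $\Lambda_s$. Indeed, by \eqref{t0} only $s\ge t_0$ matters, and by \eqref{lam}
\[
\omega\int_{t_0}^\infty g(s)\,\E^*|m-\Lambda_s|\,ds\le\omega\big(m\bG(t_0)^2+C\sqrt m\big)=o(1).
\]
Second, $\int_0^\tau\Lambda_s\bar w_sg(s)ds$ is the compensator of the sum of $\bar w_sg(s)$ over the departures. The difference has variance at most $Cm\omega^2=o(1)$. Third, $Q(\tau)\le m$ with probability $1-o(1)$, by Property \ref{p2}. If also $K(\tau)=0$, the covering property of the waiting intervals and the bound $|g'(s)|\le Ce^{-\theta s}$ show that this sum differs from $\int_0^\tau(Q(s)-m)^+g(s)ds$ by at most $Cn\omega=o(1)$. Since $n\bG(\tau)\to0$, the last integral is $\Pi+o(1)$.
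\end{proof}

\begin{proof}[Proof of Lemma \ref{main}]
By Property \ref{p2} and the Markov property, $\PP^*\{\sigma>k\tau\}\le\eta_m^k$ with $\eta_m\to0$. By Property \ref{p6}, $\E^*R_{k\tau}^2\le2^k$ for all $k$. Hence
\[
\sum_{k\ge2}\E^*[R_{k\tau};\ \sigma=k\tau]\le\sum_{k\ge2}2^{k/2}\eta_m^{(k-1)/2}=o(1).
\]
Since $R_\tau$ is bounded in $L^2$, Properties \ref{p4} and \ref{p6} give
\[
p_0/p_0^*=\E^*R_\tau+o(1)=\E^*e^{-\Pi}+o(1).
\]
The lemma follows from \eqref{cp} and $p_0^*\sim2e^{-m}$.
\end{proof}

\section{Theorems on losses in many-server $M/GI/m/n$ systems}\label{sT}

\begin{thm}\label{t1}
Let $\lambda=m\mu$, let $G$ satisfy {\rm(A)}, and let $0<\gamma<1/4$. Then, as $m\to\infty$, uniformly in $0\le n\le m^\gamma$,
\[
\E L_{m,n}=(1+o(1))\frac{m^m}{m!}.
\]
\end{thm}

\begin{proof}
For $n=0$ the formula is exact. For $n\ge1$, relation \eqref{t0} shows that with probability $1-o(1)$
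\[
\Pi\le n\bG(t_0)+n\bG(\tau)\le Cm^{-3\kappa/4}.
\]
Apply Lemma \ref{main} in Case 1.
\end{proof}

\begin{thm}\label{t2}
Let $\lambda=m\mu$, let $G$ satisfy {\rm(A)} and {\rm(B)}, and let $0<\gamma<1/2$. Then, as $m\to\infty$, uniformly in $0\le n\le m^\gamma$,
\[
\E L_{m,n}=\frac{2+o(1)}{1+\E\,\psi\big(n\bG(t_m(|Z|))\big)}\cdot\frac{m^m}{m!}.
\]
\end{thm}

\begin{proof}
Take any sequence $n=n(m)$ with $1\le n\le m^\gamma$. Put $y_m(\zeta)=n\bG(t_m(\zeta))$ and $\varphi=-\log\psi$. Fix $M>1$ and $\eta\in(0,1)$. By Lemma \ref{main}, it suffices to prove that
\begin{equation}\label{goal}
\limsup_{m\to\infty}\big|\E^*e^{-\Pi}-\tfrac12-\tfrac12\E\psi(y_m(|Z|))\big|\le C(\eta+1/M),
\end{equation}
with $C$ independent of $M$ and $\eta$. In doing so we may pass to subsequences.

\textit{Reduction to a short interval.} Let $t_2$ be the first time at which $n\bG(t_2)=\eta$, and let $t_1=\min(t_2,t_m(M))$. The times $s>t_2$ contribute at most $\eta$ to $\Pi$. On $[0,t_2]$ we have $-z'(s)\ge\eta\sqrt m/n\to\infty$. Hence $t_2-t_1\to0$, and $z(s)\ge M+t_1-s$ for $s\le t_1$. Summing \eqref{early} over unit intervals, we see that $Q^\infty\le m$ on $[0,t_1]$ except with probability $C/M$. Outside this exceptional event,
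\[
Q(t_1)=Q^\infty(t_1),\qquad0\le\Pi-\Pi'\le\eta,\qquad\text{where }\Pi'=\int_{t_1}^{t_2}(n-d_s)^+g(s)\,ds
\]
and $d_s=N-Q(s)$.

If $t_1=t_2$, then $\Pi'=0$ and $y_m\le\eta$ on $(0,M]$, and \eqref{goal} follows. So assume that $t_1=t_m(M)<t_2$. Then $\bG(t_1)\to0$ and $n\to\infty$. Also $M-(N-Q^\infty(t_1))/\sqrt m$ converges in distribution to $Z$.

The functions $y_m$ are nondecreasing. By Helly's theorem we may assume that they converge pointwise to a function $y$ with values in $[0,\infty]$. There is $\zeta^*\in[0,\infty]$ such that $y$ is finite on $(0,\zeta^*)$ and infinite on $(\zeta^*,\infty)$.

\textit{Reduction to a birth and death process.} Given the history up to $t_1$, compare the arrival and departure processes on $[t_1,t_2]$ with independent Poisson processes of rates $m$ and $mG(s)$. By \eqref{lam}, the mean relative entropy is at most
\[
\int_{t_1}^{t_2}\frac{\E^*(\Lambda_s-mG(s))^2}{mG(s)}\,ds\le C(t_2-t_1)=o(1).
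\]
So we may take $d_s$, $t_1\le s\le t_2$, to be the birth and death process with birth rate $mG(s)$ and death rate $m\one\{d_s>0\}$. We shall prove the following claim. If this process starts from a deterministic value $\sqrt m(M-\zeta+o(1))$, where $\zeta<M$ and $\zeta\notin\{0,\zeta^*\}$, then, in probability,
\begin{equation}\label{claim}
\Pi'\to\begin{cases}0,&\zeta<0,\\ \big(\varphi(y(\zeta))-\varphi(\eta)\big)^+,&\zeta>0.\end{cases}
\end{equation}
Since $0\le\varphi(\eta)\le\eta$, integrating over the normal limit law of $\zeta$ then gives \eqref{goal}. In the proof of the claim, constants may depend on $\zeta$, $M$, $\eta$ and the chosen sequence.

Let $l(s)=\int_{t_1}^s\one\{d_u=0\}du$. The martingale part of $d$ has variance $o(m)$. So $d_s/\sqrt m=z(s)-\zeta+\sqrt m\,l(s)+o_P(1)$ uniformly on $[t_1,t_2]$. By Skorokhod's reflection lemma, uniformly on this interval,
\begin{equation}\label{skor}
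\sqrt m\,l(s)=(\zeta-z(s))^++o_P(1),\qquad d_s/\sqrt m=(z(s)-\zeta)^++o_P(1).
\end{equation}
Since $n=o(\sqrt m)$, this proves \eqref{claim} for $\zeta<0$.

\textit{The case $0<\zeta<\zeta^*$.} Choose $\zeta<\zeta'<\zeta''<\min(\zeta^*,M)$, and put $t'=t_m(\zeta')$. By \eqref{skor}, the times before $t'$ contribute nothing to $\Pi'$ with probability $1-o(1)$. If $t'\ge t_2$, then $y_m(\zeta)\le\eta$ and \eqref{claim} holds. So let $t'<t_2$. Since $t_1\to b$, condition (B) shows that $g$ is nonincreasing on $[t_1,b)$. Also
\[
\frac{d}{d\zeta}\,\frac{y_m(\zeta)^2}{2}=\frac{n^2g(t_m(\zeta))}{\sqrt m},
\]
and $y_m(\zeta'')$ is bounded. Integrating over $[\zeta',\zeta'']$, we obtain
\begin{equation}\label{gb}
g(s)\le C\sqrt m/n^2,\qquad\bG(s)\le C/n,\qquad t'\le s\le t_2 .
\end{equation}

Put
\[
a_s(d)=\sum_{j\ge d}(n-j)^+G(s)^{j-d},\qquad\Phi_s(d)=\frac{g(s)}m\sum_{i>d}a_s(i).
\]
Since $a_s(d)=(n-d)^++G(s)a_s(d+1)$, the generator of the birth and death process maps $\Phi_s$ to
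\[
g(s)\big[(n-d)^+-a_s(0)\one\{d=0\}\big].
\]
We have $a_s\le n^2$ and $|\partial_sa_s|\le n^3g(s)$, and $a_s(d)=0$ for $d\ge n$. By \eqref{gb} and the monotonicity of $g$, both $\sup\Phi$ and $\int_{t'}^{t_2}\sup_d|\partial_s\Phi_s(d)|ds$ are at most $Cn/\sqrt m$. The jumps of $\Phi_s(d_s)$ are at most $C/\sqrt m$ in size, so its martingale part has variance at most $C(t_2-t_1)$. Dynkin's formula therefore gives
\[
\Pi'=\int_{t'}^{t_2}g(s)a_s(0)\,dl(s)+o_P(1).
\]

The function $g(s)a_s(0)/\sqrt m$ is the product of the bounded monotone functions $n^2g(s)/\sqrt m$ and $a_s(0)/n^2$. So its variation is bounded. Integrating by parts and using \eqref{skor}, we may replace $dl(s)$ by $\bG(s)\one\{s>t_m(\zeta)\}ds$. Now $\bG(s)a_s(0)=\sum_{j=1}^n(1-G(s)^j)$, and the substitution $u=n\bG(s)$ yields
\[
\Pi'=\int_\eta^{\max(\eta,\,y_m(\zeta))}\frac1n\sum_{j=1}^n\Big(1-\Big(1-\frac un\Big)^j\Big)du+o_P(1).
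\]
The integrand converges boundedly to $1-(1-e^{-u})/u=\varphi'(u)$. This proves \eqref{claim} in this case.

\textit{The case $\zeta^*<\zeta<M$.} Choose $\zeta'\in(\zeta^*,\zeta)$, and put $t'=t_m(\zeta')$. Then $n\bG(t')\to\infty$, so $t'<t_2$. By \eqref{skor}, the event $\mathcal H$ that $d$ visits $0$ before $t'$ has probability $1-o(1)$. Up to time $s$ the birth rate is at most $mG(s)$. Comparison with a stationary $M/M/1$ queue, from the first visit to $0$ onwards, gives $\E^*[d_s;\mathcal H]\le1/\bG(s)$ for $t'\le s\le t_2$.

For fixed $k>1$, the interval $I=\{s:k\le n\bG(s)\le2k\}$ eventually lies in $[t',t_2]$, and
\[
\Pi'\ge k-\int_Id_s\,g(s)\,ds,\qquad\E^*\Big[\int_Id_s\,g(s)\,ds;\ \mathcal H\Big]\le\log2 .
\]
As $k$ is arbitrary, $\Pi'\to\infty$ in probability. This completes the proof of \eqref{claim} and of the theorem.
\end{proof}

\begin{cor}
Let the assumptions of Theorem \ref{t2} hold, with $n\le m^\gamma$.

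{\rm(i)} If the hazard rate of $G$ is bounded, then $c_{m,n}\to1$.

{\rm(ii)} Let $b<\infty$ and $\bG(b-u)\sim ku^\alpha$ as $u\downarrow0$, where $k,\alpha>0$. If $nm^{-\alpha/(2\alpha+2)}\to\nu\in[0,\infty]$, then
\[
c_{m,n}\to\frac{2}{1+\E\,\psi\big(\nu\,k^{1/(\alpha+1)}((\alpha+1)|Z|)^{\alpha/(\alpha+1)}\big)}.
\]
This limit increases strictly and continuously from $1$ at $\nu=0$ to $2$ at $\nu=\infty$.
\end{cor}

\begin{proof}
In (i), $\bG(t)\le C\int_t^\infty\bG$, so $n\bG(t_m(\zeta))\le Cn\zeta/\sqrt m\to0$. In (ii), $\int_{b-u}^b\bG\sim ku^{\alpha+1}/(\alpha+1)$, so
\[
\bG(t_m(\zeta))\sim k^{1/(\alpha+1)}\big((\alpha+1)\zeta/\sqrt m\big)^{\alpha/(\alpha+1)}.
\]
Both assertions follow from Theorem \ref{t2} by bounded convergence.
\end{proof}

Part (i) covers the gamma densities with shape parameter at least $3$. The example in the introduction is part (ii) with $\alpha=3$ and $k=5/4$. All these distributions are NBU, yet at $n=\lfloor m^{2/5}\rfloor$ the limit is $1$ for the former and $2$ for the latter.

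\section{Other service time distributions}\label{sO}
\noindent Lemma \ref{sond} needs no smoothness, but the likelihood ratio estimates of Section \ref{sG} do. Our results do not cover densities with jumps away from the origin, such as the uniform density, distributions with atoms other than a constant service time, or heavy tails. They also leave open waiting rooms of order $\sqrt m$ and larger, for which the comparison with an Erlang system is no longer accurate.

\end{document}
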